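\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\B}{\mathbf{B}}
\newcommand{\Hy}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\rLP}{r_{\mathrm{LP}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{On the Approximability of the Uncovered Set by the Yolk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The yolk is used to predict the outcomes of majority voting because of McKelvey's theorem that the uncovered set lies within four yolk radii of the yolk center. We determine how accurate this prediction is for finitely many voters with Euclidean preferences. In every dimension $k\ge2$, the best constant in McKelvey's theorem is exactly $\sqrt{27/2}\approx3.674$. Regular polygons with an odd number of vertices are extremal: their uncovered sets converge to the whole disk of that many yolk radii. We also prove a converse. In every dimension and for any number of voters, the diameter of the uncovered set is at least the yolk radius $r$, and hence lies between $r$ and $3\sqrt6\,r$. For an odd number of voters in the plane, the uncovered set even contains a disk of radius $r/5$. Together with a theorem of Hu and Bailey, this shows that for an odd number of distinct ideal points in the plane, the LP yolk radius determines both the diameter and the area of the uncovered set up to absolute constants.
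\end{abstract}

\section{Introduction}

In the spatial model of voting, policies are points of $\R^k$, and each voter prefers the policies nearer to his or her ideal point. When $k\ge2$, it is typical for every policy to lose to some other policy by a majority. Predictions are therefore made with sets of policies.

One of the main predictions is the \emph{uncovered set} \citep{Miller80,McKelvey86}. Apart from ties, it consists of the policies that defeat every other policy in one or two steps. It contains the outcomes of sophisticated voting under standard amendment procedures \citep{Miller80,SW84} and the supports of mixed equilibria of two-candidate competition \citep{McKelvey86,BDL02}. It is also hard to describe. \citet{HK87} find it exactly for three voters, while for larger committees it has been studied by grid search and interactive software \citep{BJS04,Miller07}.

The \emph{yolk} \citep{FMP84,McKelvey86} is a smallest ball meeting all median hyperplanes. It is much more tractable: for $n$ ideal points in general position in fixed dimension, it can be computed in expected time $O(n^{k-1}+n\log n)$ \citep{CHJ}. Its use as a prediction rests on the theorem of \citet{McKelvey86} that a yolk with center $c$ and radius $r$ confines the uncovered set to distance $4r$ from $c$. \citet{Feld87} lower the constant to about $3.7$ in the plane. They also report a bound of about $2.83$ for three voters and suggest that it may hold in general.

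The \emph{LP yolk} keeps only the median hyperplanes through at least $k$ ideal points. It can be smaller than the yolk \citep{ST92}, although the two agree asymptotically for suitable random electorates in the plane \citep{MT10}. \citet{HB24} settle the worst case. For an odd number of voters in the plane the two radii are within a factor of two, but the centers can be arbitrarily many yolk radii apart. With an even number of voters, or in higher dimensions, even the radii are not comparable.

These comparisons take the yolk as the benchmark, and so they raise the question of how well the yolk itself describes outcomes. McKelvey's theorem is only an upper bound. It leaves open that the true constant is much smaller. It also leaves open that the uncovered set is tiny while the yolk is large, in which case a small LP yolk could be the better estimate. We answer both questions.

\subsection{Our Contributions}

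Write $\UC$ for the uncovered set, and let
\[
\kappa=\sqrt{27/2}=9/\sqrt6\approx3.674 .
\]
\begin{enumerate}
\item \emph{The optimal constant is $\kappa$.} Every electorate satisfies $\UC\subseteq\B(c,\kappa r)$ (Theorem~\ref{thm:outer}), and no smaller constant works in any dimension $k\ge2$. For a regular polygon with sufficiently many vertices, odd in number, $\UC$ contains the whole disk of radius $(\kappa-\epsilon)r$ about $c$ (Theorem~\ref{thm:polygon}). Five voters already exceed $2.83$ (Proposition~\ref{prop:five}).

\item \emph{McKelvey's theorem has a converse.} If a ball contains $\UC$, then enlarging its radius by a factor $\sqrt2$ makes it meet every median hyperplane (Theorem~\ref{thm:converse}). Consequently
\[
r\le\diam\UC\le3\sqrt6\,r
\]
in every dimension and for any number of voters. In particular, the diameters of the uncovered sets of a sequence of electorates tend to zero if and only if their yolk radii do.

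\item \emph{Odd committees in the plane have thick uncovered sets.} In this setting $\UC$ contains a disk of radius $r/5$ (Theorem~\ref{thm:disk}). No such statement holds for an even number of voters or, with balls in place of disks, for $k\ge3$.
\end{enumerate}
Corollary~\ref{cor:LP} draws the consequences for the LP yolk.

Two debts should be made explicit. Numerically, the planar case of the inclusion in (1) is the bound of \citet{Feld87}, and our proof uses the cardioid estimates for win sets of \citet{FMP84} and \citet{McKelvey86}. The main new point in (1) is optimality. Second, \citet{FG88} observe that an issue-by-issue median in the plane is uncovered. For odd planar committees this already implies a converse like (2), and Lemma~\ref{lem:cage} extends their observation. We know of no earlier converse in higher dimensions, and of no earlier lower bound on the area of $\UC$ in terms of the yolk that holds for all odd planar committees.

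\section{Notation}

An electorate consists of $n$ voters with ideal points $\pi_1,\dots,\pi_n\in\R^k$, where $k\ge2$. Ideal points may coincide, except in statements about the LP yolk. We write $|x|$ for the Euclidean norm and $\B(c,\rho)$ for the closed ball with center $c$ and radius $\rho$. For a unit vector $u$, let $\Hy(u,b)=\{x:u\cdot x=b\}$.

\begin{definition}
A hyperplane is \emph{median} if each of its two closed half spaces contains at least $n/2$ voters. A median hyperplane containing at least $k$ ideal points is \emph{limiting}.
\end{definition}

\begin{definition}
A \emph{yolk} is a ball of least radius meeting every median hyperplane, and its radius is denoted $r$. An \emph{LP yolk} is a ball of least radius meeting every limiting median hyperplane, and its radius is denoted $\rLP$.
\end{definition}

Let $m(u)$ be the $\lceil n/2\rceil$-th largest of the numbers $u\cdot\pi_i$. The function $m$ is continuous, and $\Hy(u,b)$ is median exactly when $-m(-u)\le b\le m(u)$. If $n$ is odd, then $m(-u)=-m(u)$. The greatest distance from $x$ to a median hyperplane is
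\[
R(x)=\max_{|u|=1}\bigl(m(u)-u\cdot x\bigr),
\]
so $r=\min_xR(x)$, and the yolk centers are the minimizers of $R$.

\begin{definition}
We write $w\succ x$ if more than $n/2$ voters are strictly closer to $w$ than to $x$. We write $w\succeq x$ if $x\succ w$ fails, that is, if at least $n/2$ voters are weakly closer to $w$. The strict and weak \emph{win sets} of $x$ are
\[
P(x)=\{w:w\succ x\},\qquad W(x)=\{w:w\succeq x\}.
\]
\end{definition}

The relation $\succ$ is open in $\R^k\times\R^k$. Also $P(x)\subseteq W(x)$ and $x\in W(x)$.

\begin{definition}
A point $z$ \emph{covers} $x$ if $z\succ x$, $P(z)\subseteq P(x)$ and $W(z)\subseteq W(x)$. The \emph{uncovered set} $\UC$ consists of the points that no point covers.
\end{definition}

This is McKelvey's covering relation; see \citet{Duggan13} for its variants. We say that $x$ \emph{reaches} $z$ if $x\succ z$, or if $x\succ w\succ z$ for some $w$. In either case $z$ does not cover $x$. A point outside the convex hull of the ideal points is covered by its nearest point in the hull, which every voter strictly prefers. Thus $\UC$ lies in that hull.

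The reflection of $x$ in $\Hy(u,b)$ is $w=x+2(b-u\cdot x)u$, and it satisfies
\begin{equation}\label{eq:reflect}
|w|^2=|x|^2+4b(b-u\cdot x).
\end{equation}
The following facts are standard \citep{FMP84,McKelvey86}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let $w=x+tu$ with $t>0$ and $|u|=1$, and put
\[
b=u\cdot x+\frac t2=\frac{|w|^2-|x|^2}{2|w-x|}.
\]
Then $w\succeq x$ if and only if $b\le m(u)$, and $w\succ x$ if and only if $b<-m(-u)$.
\item[(b)] If $R(0)\le1$ and $w\succeq x$, then $|w|^2-|x|^2\le2|w-x|$. In particular, $|w|\le|x|+2$.
\item[(c)] The reflection of $x$ in any median hyperplane belongs to $W(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Voter $i$ weakly prefers $w$ to $x$ exactly when $u\cdot\pi_i\ge b$. This gives the first equivalence in (a), and exchanging $x$ and $w$ gives the second. For (b), use $m\le1$ and $|w-x|\le|w|+|x|$. Part (c) follows from (a), since the hyperplane bisects $x$ and its reflection whenever the two differ.
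\end{proof}

\section{Relationship Between Yolks and Uncovered Sets: The Worst Case}\label{sec:worst}

We begin with electorates whose uncovered sets are large relative to their yolks. For odd $n\ge3$, let $I_n$ be the vertices of a regular $n$-gon with center $0$ and circumradius $1/\sin(\pi/2n)$. Lemma~\ref{lem:polygon} in the appendix shows that $\B(0,1)$ is the unique yolk of $I_n$. It also shows that $m$ takes the values $1$ and $-1$ alternately at $2n$ directions spaced $\pi/n$ apart. We call these directions \emph{peaks} and \emph{troughs}, respectively.

\begin{theorem}\label{thm:polygon}
Let $0<\epsilon<\kappa$. For all sufficiently large odd $n$, the uncovered set of $I_n$ contains the disk of radius $\kappa-\epsilon$ about $0$. The same disk remains uncovered when the plane of $I_n$ is embedded in $\R^k$.
\end{theorem}

The idea is that peaks and troughs both become dense. The estimate in Lemma~\ref{lem:basic}(b) can then be nearly attained on both steps of a chain $x\succ w\succ z$. The next lemma shows that this estimate leaves room for such a chain whenever $|x|<\kappa$.

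\begin{lemma}\label{lem:witness}
For all $x,z\in\R^2$ with $|x|<\kappa$, the open set
\[
\Omega(x,z)=\bigl\{w:\ |w|^2-|z|^2<2|w-z|,\ \ |x|^2-|w|^2<2|w-x|\bigr\}
\]
is nonempty.
\end{lemma}

\begin{proof}
Rotate so that $x=(d,0)$ with $0\le d<\kappa$. Consider the unit vectors
\[
u_\pm=\frac{(-1,\pm\sqrt5)}{\sqrt6},\qquad e_\pm=\frac{(-7,\pm\sqrt5)}{3\sqrt6},
\]
which satisfy $u_+\cdot e_+=u_-\cdot e_-=2/3$. Let $w_\pm$ be the reflection of $z$ in $\Hy(u_\pm,1)$. By \eqref{eq:reflect},
\begin{align*}
|w_\pm|^2+2|w_\pm-x|&\ge|w_\pm|^2+2e_\pm\cdot(w_\pm-x)\\
&=|z|^2+\frac{20}3(1-u_\pm\cdot z)+2e_\pm\cdot z+\frac{14d}{3\sqrt6}.
\end{align*}
The average of the last expression over the two signs is
\[
|z|^2+\frac{2z_1}{\sqrt6}+\frac{20}3+\frac{14d}{3\sqrt6}
\ \ge\ \frac{13}2+\frac{14d}{3\sqrt6}
\ =\ d^2+(\kappa-d)\Bigl(d+\frac{13}{3\sqrt6}\Bigr)\ >\ d^2 .
\]
So for some $u\in\{u_+,u_-\}$, the reflection of $z$ in $\Hy(u,1)$ satisfies the second inequality defining $\Omega(x,z)$. By continuity, so does the reflection $w$ of $z$ in $\Hy(u,b)$ for some $b\in(0,1)$ with $b\ne u\cdot z$. This point also satisfies the first inequality, because
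\[
|w|^2-|z|^2=4b(b-u\cdot z)<4|b-u\cdot z|=2|w-z|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polygon}]
We first work in the plane. We show that, for large $n$, every $x$ with $|x|\le\kappa-\epsilon$ reaches every $z\ne x$. If $|z|>6$, then $x\succ z$ by Lemma~\ref{lem:basic}(b). Assume therefore that $|z|\le6$.

\emph{Case 1: $|z-x|\ge1/100$.} The pairs $(x,z)$ in this case form a compact set. For each pair, use Lemma~\ref{lem:witness} to choose $w\in\Omega(x,z)$ off the line through $x$ and $z$. The directions
\[
u=\frac{w-z}{|w-z|},\qquad u'=\frac{w-x}{|w-x|}
\]
are linearly independent. Hence there is a $\theta>0$ with the following property. If the points $\tilde x,\tilde z$ and the unit vectors $\tilde u,\tilde u'$ are within $\theta$ of $x,z,u,u'$, then the ray from $\tilde z$ in direction $\tilde u$ meets the ray from $\tilde x$ in direction $\tilde u'$ at a point $\tilde w\in\Omega(\tilde x,\tilde z)$.

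When $2\pi/n<\theta$, we may take $\tilde u$ to be a peak and $\tilde u'$ a trough. By Lemma~\ref{lem:basic}(a), the two inequalities defining $\Omega(\tilde x,\tilde z)$ then say exactly that $\tilde w\succ\tilde z$ and $\tilde x\succ\tilde w$. Finitely many of these neighborhoods cover the compact set of pairs, so a single lower bound on $n$ suffices for all of them.

\emph{Case 2: $0<|z-x|<1/100$.} Put $v=z-x$ and $\delta=|v|$, and assume $2\pi/n\le1/100$. Choose a unit vector $e$ with $e\cdot x=0$ and $e\cdot v\ge0$. At least two troughs lie within angle $2\pi/n$ of $e$, so one of them, $u'$, is not parallel to $v$. Since $|x|<4$, we have $|u'\cdot x|\le0.04$. The angle between $u'$ and $-v$ lies in $[\pi/2-0.01,\pi)$.

Let $\eta$ be the least odd multiple of $\pi/n$ with $\eta\ge2\delta$. Then $\eta\le0.03$. Rotating $u'$ by $\eta$ towards $-v$ gives a peak $u$ strictly inside the cone spanned by $u'$ and $-v$. Thus $tu=t'u'-v$ for some $t,t'>0$, and we set
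\[
w=z+tu=x+t'u'.
\]
The triangle $xzw$ has angle $\eta$ at $w$, so the law of sines gives $t\le\delta/\sin\eta\le1$. Therefore
\begin{align*}
u'\cdot x+t'/2&>-1=m(u'),\\
u\cdot z+t/2&\le0.04+4\eta+\delta+1/2<1=m(u).
\end{align*}
By Lemma~\ref{lem:basic}(a), $x\succ w\succ z$.

Finally, embed the plane in $\R^k$. Let $z\in\R^k\setminus\{x\}$, and let $\bar z$ be its projection onto the plane. If $\bar z=x$, all voters strictly prefer $x$ to $z$. Otherwise $x$ reaches $\bar z$. Since every voter weakly prefers $\bar z$ to $z$, the point $x$ also reaches $z$.
\end{proof}

Doubling every voter changes neither $m$ nor $\succ$, so the same examples are available with an even number of voters. Theorem~\ref{thm:polygon} needs many voters, but a small committee is enough to exceed $2.83$.

\begin{proposition}\label{prop:five}
For every $\epsilon>0$ there are five ideal points in $\R^2$ with $r>0$ and with an uncovered point at distance more than $(3-\epsilon)r$ from the yolk center.
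\end{proposition}

\begin{proof}
Fix $\alpha\in(0,\pi/4)$ and $t\in(0,1)$. Let $u_\pm=(\cos\alpha,\pm\sin\alpha)$ and $y=(-t,0)$. Place one voter at $0$. On each line $\Hy_\pm=\Hy(u_\pm,1)$, place two voters at distance $L$ from $u_\pm$, one on either side. For large $L$, Lemma~\ref{lem:five} in the appendix gives the following:
\begin{itemize}
\item $|m|\le1$ and $m(u_\pm)=1$;
\item $m(u)>0$ only if $u$ is within angle $1/L$ of $u_+$ or $u_-$;
\item $m(u)<0$ only if $u$ is within angle $1/L$ of $-u_+$ or $-u_-$.
\end{itemize}
As $L\to\infty$, the function $R(c)$ therefore converges locally uniformly to
\[
\max\{|c|,\ 1-u_+\cdot c,\ 1-u_-\cdot c\}.
\]
The limit has minimum value $r_0=1/(1+\cos\alpha)$, attained only at $(r_0,0)$. Yolk centers remain bounded, because $R(c)\ge|c|-1$ and $R(0)=1$. Hence the distance from $y$ to the yolk center, divided by $r$, tends to $1+t(1+\cos\alpha)$. This can be made arbitrarily close to $3$. It remains to show that $y$ is uncovered for large $L$.

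Suppose that $z_L$ covers $y$ along a sequence $L\to\infty$. By Lemma~\ref{lem:basic}(b), we may assume $z_L\to z$. By Lemma~\ref{lem:basic}(a), every limit of points of the sets $W(y)$ belongs to
\[
S=\B(0,t)\ \cup\ \{y+\lambda u_+:\lambda\ge0\}\ \cup\ \{y+\lambda u_-:\lambda\ge0\}.
\]
With two exceptions, every line through $0$ is median for all large $L$. By Lemma~\ref{lem:basic}(c), $S$ contains the reflections of $z$ in these lines. They make up all but at most two points of the circle of radius $|z|$ about $0$, which forces $|z|\le t$.

The set $S$ also contains the reflections $z+2a_\pm u_\pm$ of $z$ in $\Hy_\pm$, where $a_\pm=1-u_\pm\cdot z>0$. These points lie outside $\B(0,t)$, so they lie on the two rays. Write $z-y=\lambda_+u_++\lambda_-u_-$. Each of the pairs
\[
(\lambda_++2a_+,\ \lambda_-),\qquad(\lambda_+,\ \lambda_-+2a_-)
\]
is then nonnegative and has a zero entry. It follows that $\lambda_+=\lambda_-=0$, so $z=y$.

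Now let $w_L$ be the reflection of $z_L$ in $\Hy_+$. It tends to $y+2a_+u_+$. For large $L$, the voter at $0$ and one of the voters on $\Hy_-$ strictly prefer $y$ to $w_L$. Since $w_L\succeq y$, both voters on $\Hy_+$ weakly prefer $w_L$ to $y$. They are indifferent between $w_L$ and $z_L$, so they weakly prefer $z_L$ to $y$. The same argument applies to the two voters on $\Hy_-$. As $z_L\ne y$, these four voters lie in a half plane that excludes $y$. But their convex hull contains $y$ for large $L$, a contradiction.
\end{proof}

Two simple examples limit what can be proved in the opposite direction. For two voters, $\UC$ is the segment joining them, which has length $2r$ and empty interior. For $I_3$, the set $\UC$ lies in a triangle whose inscribed circle is the yolk. So it contains no disk of radius greater than $r$, and it has empty interior when embedded in $\R^k$ with $k\ge3$.

\section{Properties of Uncovered Sets}

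Our lower bounds need two ways of producing uncovered points. The first is a form of the known external stability of the uncovered set \citep[see][]{Duggan13}. We include a proof for our setting.

\begin{lemma}\label{lem:stable}
For every $y\in\R^k$ there is a $z\in\UC$ with $W(z)\subseteq W(y)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a),
\[
W(z)=\bigl\{z+2\lambda\max\{0,m(u)-u\cdot z\}\,u:\ \lambda\in[0,1],\ |u|=1\bigr\}.
\]
This set is compact, and for fixed $\lambda$ and $u$ the displayed point depends continuously on $z$. Hence $Z=\{z:W(z)\subseteq W(y)\}$ is closed. Since $y\in Z\subseteq W(y)$, it is nonempty and compact. The relation $\succ$ is open, so $\vol P(z)$ is lower semicontinuous by Fatou's lemma. Let $z$ minimize it on $Z$.

Suppose that $z'$ covers $z$. Then $z'\in Z$ and $P(z')\subseteq P(z)$, and $P(z)$ contains a ball centered at $z'$. No voter strictly prefers both $z'+v$ and $z'-v$ to $z'$, so at most one of these two points lies in $P(z')$. Thus $P(z')$ occupies at most half of the ball. This gives $\vol P(z')<\vol P(z)$, a contradiction.
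\end{proof}

The second is specific to odd committees in the plane. Put
\[
f_y(u)=m(u)-u\cdot y .
\]
This is the signed distance from $y$ to the median line with normal $u$, and $f_y(-u)=-f_y(u)$.

\begin{lemma}\label{lem:cage}
Let $k=2$ and let $n$ be odd. If every closed arc of length $2\pi/3$ on the unit circle contains a direction $u$ with $f_y(u)\le0$, then $y\in\UC$.
\end{lemma}

\begin{proof}
Let $D$ be the closed set of unit vectors $u$ with $f_y(u)\le0$. By Lemma~\ref{lem:basic}(a), $y\succ y+tu$ for all $u\in D$ and $t>0$.

Take $z\ne y$. If the direction of $z-y$ lies in $D$, then $y\succ z$. Otherwise this direction lies in an open arc of length at most $2\pi/3$ with endpoints $u_1,u_2\in D$. After exchanging the endpoints if necessary,
\[
z-y=\alpha u_1+\beta u_2,\qquad\alpha\ge\beta>0,\qquad u_1\cdot u_2\ge-\tfrac12 .
\]
Let $w=y+\beta u_2=z-\alpha u_1$. Then $y\succ w$. Moreover,
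\[
-u_1\cdot z+\frac\alpha2=-u_1\cdot y-\frac\alpha2-\beta\,u_1\cdot u_2\le-u_1\cdot y\le m(-u_1),
\]
so $w\succeq z$. Thus $w\in W(z)\setminus W(y)$, and $z$ does not cover $y$.
\end{proof}

The lemma applies at the intersection of two perpendicular median lines, which recovers the observation of \citet{FG88}. The gain from $\pi/2$ to $2\pi/3$ is what produces regions of positive area: every equilateral triangle bounded by three median lines is entirely uncovered.

\section{Bounds on the Ratio Between the Uncovered Set and the Yolk}

We first show that the polygons of Section~\ref{sec:worst} are extremal.

\begin{theorem}\label{thm:outer}
For any electorate in $\R^k$ and any yolk $\B(c,r)$, we have $\UC\subseteq\B(c,\kappa r)$. For each $k\ge2$, the constant $\kappa$ is the smallest with this property.
\end{theorem}

\begin{proof}
Optimality follows from Theorem~\ref{thm:polygon}. For the inclusion, it suffices to show that $\UC\subseteq\B(c,\kappa\rho)$ for every $\rho>r$. After translating and rescaling, we may assume $c=0$ and $\rho=1$, so that $R(0)\le1$.

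Let $x=de$ with $|e|=1$ and $d>\kappa$. Put $s=1/\sqrt6$ and $y=-se$. We prove that $W(y)\subseteq P(x)$, which implies that $y$ covers $x$. By Lemma~\ref{lem:basic}(b), it is enough to prove
\begin{equation}\label{eq:goal}
|w|^2+2|w-x|<d^2\qquad\text{for all }w\in W(y).
\end{equation}

For a unit vector $u$, put $a=a(u)=1-u\cdot y>0$. By Lemma~\ref{lem:basic}(a), each point of $W(y)$ lies on a segment with endpoints $y+2a(u)u$ and $y-2a(-u)u$. The left side of \eqref{eq:goal} is convex in $w$, so we need only consider $w=y+2au$. Using $u\cdot e=(a-1)/s$, we find
\[
|w|^2=s^2+4a,\qquad|w-x|^2=(d+s)^2+\frac{4a(d+s-da)}{s}.
\]
Expanding and completing the square in $a$ gives
\[
\bigl(d^2-|w|^2\bigr)^2-4|w-x|^2
=\frac{d+s}{s}\Bigl[\bigl(4a-s(d-s)-2\bigr)^2+sd\bigl((d-s)^2-8\bigr)-4\Bigr].
\]
Since $d>9/\sqrt6$, we have $sd>3/2$ and $(d-s)^2-8>8/3$. The right side is therefore positive. Also $|w|^2\le(2+s)^2<d^2$. Taking square roots proves \eqref{eq:goal}.
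\end{proof}

Next we prove the converse. A single distant median hyperplane forces the existence of a distant uncovered point, whether or not the hyperplane is limiting.

\begin{theorem}\label{thm:converse}
For any electorate in $\R^k$ and any $x\in\R^k$, there is a $z\in\UC$ with
\[
|z-x|\ge R(x)/\sqrt2 .
\]
In particular, if $\UC\subseteq\B(x,\rho)$, then $\B(x,\sqrt2\rho)$ meets every median hyperplane.
\end{theorem}

\begin{proof}
The set $\UC$ is nonempty by Lemma~\ref{lem:stable}, so we may assume $R(x)>0$. Translate and rescale so that $x=0$ and $R(0)=1$. Choose a unit vector $u$ with $m(u)=1$, and let $y=u$. Thus $y$ is the point of the median hyperplane $\Hy(u,1)$ nearest to $0$. By Lemma~\ref{lem:stable}, there is a $z\in\UC$ with $W(z)\subseteq W(y)$.

Put $a=1-u\cdot z$ and $\delta=|z-y|$, and let $w=z+2au$ be the reflection of $z$ in $\Hy(u,1)$. Since $y$ lies on this hyperplane,
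\[
|w-y|=\delta,\qquad|w|^2=1+2a+\delta^2,\qquad|z|^2=1-2a+\delta^2 .
\]
By Lemma~\ref{lem:basic}(c), $w\in W(z)\subseteq W(y)$. Lemma~\ref{lem:basic}(b) then gives $2a+\delta^2\le2\delta$. Hence
\[
|z|^2\ge1-2\delta+2\delta^2=\tfrac12+2\bigl(\delta-\tfrac12\bigr)^2\ge\tfrac12 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:diam}
Every electorate in $\R^k$ satisfies $r\le\diam\UC\le3\sqrt6\,r$. For each $k\ge2$, the upper constant is optimal and the lower constant is within a factor of two of optimal.
\end{corollary}

\begin{proof}
Since $2\kappa=3\sqrt6$, the upper bound and its optimality follow from Theorems~\ref{thm:outer} and~\ref{thm:polygon}. By the theorem of \citet{Jung}, a set of diameter $\Delta$ in $\R^k$ lies in a closed ball of radius $\Delta\sqrt{k/(2k+2)}\le\Delta/\sqrt2$. Theorem~\ref{thm:converse} therefore gives $r\le\diam\UC$. For two voters, $\diam\UC=2r$.
\end{proof}

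A set of large diameter may still be very thin. We now rule this out for odd committees in the plane.

\begin{theorem}\label{thm:disk}
If $k=2$ and $n$ is odd, then $\UC$ contains a closed disk of radius $r/5$.
\end{theorem}

\begin{proof}
Since $\UC$ is nonempty, we may assume $r>0$. Put $\rho=r/5$. For a unit vector $e$, let $A(e)$ be the closed arc of length $2\pi/3$ centered at $e$. Define the continuous functions
\[
\varphi(y,e)=\max\Bigl\{0,\ \rho+\min_{u\in A(e)}f_y(u)\Bigr\},\qquad
V(y)=\int_{|e|=1}\varphi(y,e)\,e\,de .
\]
If $e\cdot y\ge0$, then $A(e)$ contains a direction $u$ with $u\cdot y\ge\sqrt3|y|/2$. For large $|y|$ this forces $\varphi(y,e)=0$. Thus $y\cdot V(y)\le0$ on the boundary of a large disk $\B(0,T)$.

It follows that $V(y_0)=0$ for some $y_0$. Otherwise Brouwer's theorem would give a fixed point of $y\mapsto TV(y)/|V(y)|$ on $\B(0,T)$, and this would be a boundary point with $y\cdot V(y)>0$. Let $E=\{e:\varphi(y_0,e)>0\}$.

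\emph{Case 1: $E$ is empty.} Every arc $A(e)$ then contains a direction $u$ with $f_{y_0}(u)\le-\rho$. For this direction, $f_y(u)\le0$ for all $y\in\B(y_0,\rho)$. Lemma~\ref{lem:cage} gives $\B(y_0,\rho)\subseteq\UC$.

\emph{Case 2: $E$ is nonempty.} Since $E$ is open and $V(y_0)=0$, the set $E$ is not contained in an open half circle. As $R(y_0)\ge r$, there is a direction $u_0$ with $f_{y_0}(u_0)\ge r$. Identify each direction with its angle from $u_0$.

For $e\in E$ we have $f_{y_0}>-\rho$ throughout $A(e)$. Since $f_{y_0}(-u_0)\le-r$, none of these arcs contains $-u_0$. Hence $E\subseteq(-2\pi/3,2\pi/3)$. Both $(-2\pi/3,\pi/3)$ and $(-\pi/3,2\pi/3)$ are open half circles, so $E$ meets both $[\pi/3,2\pi/3)$ and $(-2\pi/3,-\pi/3]$. The corresponding arcs contain the directions $u_1$ and $u_2$ at angles $2\pi/3$ and $-2\pi/3$, respectively. Consequently
\[
f_{y_0}(u_0)+f_{y_0}(u_1)+f_{y_0}(u_2)>r-2\rho=3\rho .
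\]
Because $u_0+u_1+u_2=0$, the sum $\sum_if_y(u_i)$ does not depend on $y$. Call it $3h$, so that $h>\rho$. Let $y_1$ solve the two linear equations $f_{y_1}(u_1)=f_{y_1}(u_2)=h$. Then $f_{y_1}(u_0)=h$ as well. For $y\in\B(y_1,\rho)$ and $i=0,1,2$,
\[
f_y(-u_i)=-f_y(u_i)\le\rho-h<0 .
\]
Every closed arc of length $2\pi/3$ contains one of the directions $-u_i$. Lemma~\ref{lem:cage} gives $\B(y_1,\rho)\subseteq\UC$.
\end{proof}

We can now return to the LP yolk. We use three results of \citet[Theorems 1, 4 and 10]{HB24}, all for distinct ideal points. If $k=2$ and $n$ is odd, then $r\le2\rLP$. In the same setting, the distance between the centers of the LP yolk and the yolk can be an arbitrarily large multiple of $r$. If $k\ge3$, or if $k=2$ and $n$ is even, then $\rLP/r$ can be arbitrarily small.

\begin{corollary}\label{cor:LP}
Suppose that the ideal points are distinct.
\begin{enumerate}
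\item[(a)] In every dimension and for any number of voters, $\rLP\le\diam\UC$.
\item[(b)] If $k=2$ and $n$ is odd, then $\UC$ contains a disk of radius $\rLP/5$ and lies in a disk of radius $3\sqrt6\,\rLP$. Even so, the distance from the LP yolk to $\UC$ can be an arbitrarily large multiple of $\diam\UC$.
\item[(c)] If $k\ge3$, or if $k=2$ and $n$ is even, then $\rLP/\diam\UC$ can be arbitrarily small.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\rLP\le r\le\diam\UC$ by Corollary~\ref{cor:diam}. This gives (a) and, with the third quoted result, (c). The first claim in (b) combines Theorems~\ref{thm:outer} and~\ref{thm:disk} with $\rLP\le r\le2\rLP$. For the second claim, suppose the two centers are $Mr$ apart. The LP yolk is then at distance at least $(M-1-\kappa)r$ from $\UC$, while $\diam\UC\le2\kappa r$.
\end{proof}

\section{Conclusions and Future Directions}

For finitely many voters with Euclidean preferences, the yolk radius determines the diameter of the uncovered set up to constants that depend on neither the dimension nor the number of voters. The best constant in McKelvey's theorem is $\sqrt{27/2}$. For odd committees in the plane, the uncovered set also contains a disk of radius $r/5$, so the LP yolk radius measures its size correctly up to constants. Whenever the LP yolk is much smaller than the yolk, it really does understate the spread of the uncovered set.

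We have not found the best constants in the lower bounds. The infimum of $\diam\UC/r$ over all electorates lies between $1$ and $2$. The best constant in Theorem~\ref{thm:disk} lies between $1/5$ and $1$. It would also be useful to know the best constant in Theorem~\ref{thm:outer} for each fixed committee size. For five voters it lies between $3$ and $\kappa$.

\appendix

\section{Additional Proofs}

\begin{lemma}\label{lem:polygon}
For the planar electorate $I_n$, we have $|m|\le1$, and $m$ takes the values $1$ and $-1$ alternately at $2n$ directions spaced $\pi/n$ apart. The unique yolk is $\B(0,1)$, both in the plane and after embedding the plane as a subspace of $\R^k$.
\end{lemma}

\begin{proof}
Let $L=1/\sin(\pi/2n)$ and fix a vertex $p$. Exactly $(n-1)/2$ vertices lie on each side of the line through $0$ and $p$, and each makes an angle of at least $\pi/n$ with this line. Suppose $u$ makes an angle $\pi/2-\theta$ with $p$, where $|\theta|\le\pi/2n$. The vertices on one side have inner product with $u$ at least $L\sin(\pi/2n)=1$, and those on the other side have inner product at most $-1$. Therefore
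\[
m(u)=u\cdot p=L\sin\theta .
\]
So $m$ runs from $-1$ to $1$ on each of the two arcs of length $\pi/n$ centered at the directions perpendicular to $p$. Since $n$ is odd, the $2n$ arcs obtained from all the vertices tile the circle. This proves the claims about $m$.

In $\R^k$, let $u$ be a unit vector in the plane and $e$ a unit vector orthogonal to the plane. Then $m(u\cos\theta+e\sin\theta)=m(u)\cos\theta$ for $\theta\in[0,\pi/2]$. Thus $R(0)=1$ in every dimension. Suppose $R(c)\le1$. Then $u\cdot c\ge0$ for every peak $u$. The peaks span the plane and sum to zero, so $c$ is orthogonal to the plane. If $c\ne0$, take a peak $u$ and $e=-c/|c|$. This gives $R(c)\ge\cos\theta+|c|\sin\theta>1$ for small $\theta>0$. Hence $c=0$.
\end{proof}

\begin{lemma}\label{lem:five}
Consider the five voters of Proposition~\ref{prop:five}, with $L\ge3/\sin\alpha$. Then $|m|\le1$ and $m(u_\pm)=1$. If $m(u)>0$, then $u$ is within angle $1/L$ of $u_+$ or $u_-$. If $m(u)<0$, the same holds for $-u$.
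\end{lemma}

\begin{proof}
For $j\in\{+,-\}$, let $u_j^\perp$ be a unit vector orthogonal to $u_j$. Given a unit vector $u$, put $b_j=u\cdot u_j$ and $g_j=L|u\cdot u_j^\perp|$. The inner products of $u$ with the five ideal points are $0$ and the four numbers $b_j\pm g_j$.

At least one of $g_+,g_-$ is at least $L\sin\alpha\ge3$. The corresponding pair contributes one value at most $-2$ and one value at least $2$. Let $j$ index the other pair. The median of $0$, $b_j-g_j$ and $b_j+g_j$ lies in $[-1,1]$, so it is also the median of all five values. That is,
\[
m(u)=\operatorname{sign}(b_j)\max\{0,|b_j|-g_j\}.
\]
This equals $1$ when $u=u_j$. It is nonzero only if $u$ is within angle $\arctan(1/L)\le1/L$ of $\operatorname{sign}(b_j)\,u_j$. The claims follow.
\end{proof}

\end{document}
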